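\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\renewcommand{\vec}{\mathbf}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\diam}{diam}
\newcommand{\SNR}{\mathtt{SNR}}
\newcommand{\INR}{\mathtt{INR}}
\newcommand{\snr}{\mathtt{snr}}
\newcommand{\Csum}{C_\Sigma}

\begin{document}

\title{Exact Sum-Capacity of Large Random Phase-Fading Gaussian Interference Networks with Power Law Attenuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $n$-user Gaussian interference network with fast phase fading known to all nodes. The nodes are scattered independently over a convex body in $\RR^d$, with densities bounded above and below, and received power follows a power law with exponent $\alpha\geq d$. We prove that almost surely, for all large $n$, the sum-capacity $\Csum$ is exactly $\sum_i\frac12\log(1+2\SNR_i)$. Earlier work determined it up to an error of $o(n)$. We also prove that $\Csum/n\to\frac12\EE\log(1+2\SNR)$ almost surely for independently placed nodes with arbitrary position distributions and arbitrary attenuation.

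The rates are achieved by the ergodic interference alignment scheme of Nazer et al. For the exact converse, we extend Jafar's bound for bottleneck links to a continuous family of inequalities which remain tight when the link strengths are unequal. We deduce that whatever some users gain over their alignment rates, the others lose many times over.
\end{abstract}

\section{Introduction}

In a phase-fading Gaussian interference network, ergodic interference alignment \cite{nazer} lets every user $i$ communicate at rate $\frac12\log(1+2\SNR_i)$, however many users there are. Several papers have asked how close this comes to the sum-capacity $\Csum$. The first answer was given by Jafar, for networks whose direct links all have the same strength.

\begin{theorem}[\cite{jafar}]\label{thm:jafar}
Let $\SNR_i=\snr$ for every $i$. If the users can be split into pairs, each with a crosslink whose $\INR$ equals $\snr$, then $\Csum=\frac n2\log(1+2\snr)$. If instead the $\INR$s are IID with $\snr$ in their support, then $\Csum/n\to\frac12\log(1+2\snr)$ in probability.
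\end{theorem}

Johnson, Aldridge and Piechocki \cite{johnson} obtained the corresponding limit for uniformly placed nodes, where the $\SNR$s differ and the $\INR$s are dependent. The same authors then treated more general placements.

\begin{theorem}[\cite{ajp}, Theorem 3]\label{thm:ajp}
Let transmitters and receivers be sampled independently from two distributions on $\RR^d$. Suppose that the probability of a link having length at most $\rho$ is bounded by a multiple of a positive power of $\rho$, and that the power received at distance $\rho$ is bounded by a multiple of a negative power of $\rho$. Then $\Csum/n\to\frac12\EE\log(1+2\SNR)$ in probability.
\end{theorem}

Theorem \ref{thm:ajp} leaves an error of $o(n)$ in $\Csum$. The exact statement in Theorem \ref{thm:jafar} cannot remove it, because it needs links of precisely equal strength, and these do not occur when the strengths have a continuous distribution. We show that for the usual dense networks the error is nevertheless zero. The terms in italics are defined in Section II, and $x^\pm=\max(\pm x,0)$.

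\begin{theorem}\label{thm:main}
Consider a \emph{regular IID network} in $\RR^d$ whose attenuation has \emph{path-loss exponent} $\alpha\geq d$, and write $S_{ii}=\frac12\log(1+2\SNR_i)$. Almost surely, for all sufficiently large $n$,
\begin{equation}\label{eq:exact}
 \Csum=\sum_{i=1}^n\frac12\log(1+2\SNR_i).
\end{equation}
More strongly, fix $\theta>0$. Almost surely, for all sufficiently large $n$, every rate vector $\vec r$ in the capacity region satisfies
\begin{equation}\label{eq:corner}
 \sum_{i=1}^n(r_i-S_{ii})^+\leq\theta\sum_{i=1}^n(r_i-S_{ii})^-.
\end{equation}
\end{theorem}

This covers uniform nodes in $[0,1]^d$ with attenuation $c\rho^{-\alpha}$, for every $d$, every $c>0$ and every $\alpha\geq d$. Free-space propagation in the plane is one instance.

Inequality \eqref{eq:corner} says that the capacity region has a sharp corner at the alignment point $(S_{11},\dots,S_{nn})$. For fixed $W$ and large $n$, taking $\theta<1/W$ shows that this point is the unique maximiser of every weighted sum-rate with weights in $[1,W]$. Also, by \eqref{eq:exact}, $\Csum$ is eventually a sum of IID terms with exponential tails, so it inherits their central limit theorem and their law of the iterated logarithm.

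The hypotheses of Theorem \ref{thm:main} are stronger than those of Theorem \ref{thm:ajp}, and an example in Section V shows that the latter do not suffice for \eqref{eq:exact}. For the first-order limit, on the other hand, both conditions in Theorem \ref{thm:ajp} can be dropped and the convergence strengthened.

\begin{theorem}\label{thm:slln}
For every \emph{IID network} and every Borel attenuation function, $\Csum/n\to\frac12\EE\log(1+2\SNR)\in[0,\infty]$ almost surely.
\end{theorem}

The direct part of both theorems comes from \cite{nazer}. For the converse to Theorem \ref{thm:main}, we follow the mutual information of each codeword across a range of signal-to-noise ratios. This gives inequalities with free parameters, which can be tuned so that alignment meets them with equality. The mismatch in a nearly bottlenecked link is then absorbed by two further interferers. Every resulting error is proportional to the total amount by which users fall short of their alignment rates, so no additive error is left.

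Several of the tools are familiar. The entropy power inequality was applied to weak interference by Costa \cite{costa}, and to several interferers by Annapureddy and Veeravalli \cite{av}. Genies which reveal noisy copies of the inputs are used by Etkin, Tse and Wang \cite{etw}. The I-MMSE identity and the splitting of an observation into incremental parts are due to Guo, Shamai and Verd\'u \cite{gsv}, and Bustin, Poor and Shamai \cite{bps} use this identity to study codes on interference channels. Recently Tan and Jafar \cite{tanjafar} used derivatives of entropy along a path of observations to enlarge the region in which treating interference as noise is known to be optimal for two users. In a different direction, Niesen \cite{niesen} allows arbitrary placements and relaying, and finds the capacity region to within a factor $O(\log n)$.

Section II sets up the model and Section III records achievability. The converses are proved in Section IV. Section V discusses the hypotheses.

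\section{Model}

\subsection{Node position model}

We use the placement model of \cite{johnson,ajp}.

\begin{definition}
In an \emph{IID network}, the transmitter positions $\vec T_1,\vec T_2,\dots$ have law $\PP_T$ on $\RR^d$, the receiver positions $\vec R_1,\vec R_2,\dots$ have law $\PP_R$, and all of them are independent. User $i$ is the pair $(\vec T_i,\vec R_i)$, and the $n$-user network consists of the first $n$ users.

The network is \emph{regular} if $\PP_T$ and $\PP_R$ are supported on a compact convex set $\DD$ with non-empty interior, and their densities lie between two positive constants on $\DD$.
\end{definition}

Convexity is used only through the standard cone property: every point of $\DD$ is the apex of a circular cone inside $\DD$, of some fixed radius $\rho_0>0$ and fixed opening angle.

\subsection{Transmission model}

Given a Borel attenuation function $a\colon[0,\infty)\to[0,\infty)$, put $g_{ij}=a(\|\vec T_i-\vec R_j\|)$. Thus $\SNR_i=g_{ii}$, and $\INR_{ij}=g_{ij}$ for $i\neq j$. Over a block of length $T$, receiver $j$ observes
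\[
 Y_j[t]=\sum_{i=1}^n e^{\mathrm i\Theta_{ij}[t]}\sqrt{g_{ij}}\,X_i[t]+Z_j[t],\qquad 1\leq t\leq T.
\]
The noises are standard complex Gaussians, the phases are uniform on $[0,2\pi]$, and all of these are independent. Messages are independent and uniform, and every codeword satisfies $\|X_i\|^2\leq T$. As in \cite{nazer,jafar}, all nodes know the gains and the current phases. Our converses hold even if the phases are known in advance.

The capacity region is the closure of the set of rate vectors achievable with vanishing error probability, and $\Csum$ is its largest sum-rate. Both depend on the node positions. Logarithms are natural.

\begin{definition}
The attenuation in a regular network has \emph{path-loss exponent} $\alpha>0$ if $a$ is continuously differentiable on $(0,\diam\DD]$, and both $\rho^\alpha a(\rho)$ and $-\rho^{\alpha+1}a'(\rho)$ lie between two positive constants there.
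\end{definition}

Examples are $c\rho^{-\alpha}$ and, with absorption, $c\rho^{-\alpha}e^{-b\rho}$ for $b>0$.

We write $E=\EE S_{ii}$, and call $L_i=2S_{ii}=\log(1+2g_{ii})$ the \emph{level} of user $i$. For a rate vector $\vec r$ we set
\[
 \delta_i=r_i-S_{ii},\qquad \Lambda=\frac1n\sum_i\delta_i^-,\qquad \Lambda_t=\frac1n\sum_{i:\,t\leq L_i<t+1}\delta_i^-\quad(t=0,1,\dots).
\]
We call $\delta_i^-$ the \emph{deficit} of user $i$. Note that $\sum_t\Lambda_t=\Lambda$.

\section{Proof: direct part}

Nazer, Gastpar, Jafar and Vishwanath \cite{nazer} prove that, for any fixed gains in this channel, the rates $r_i=S_{ii}$ are jointly achievable. Hence
\begin{equation}\label{eq:direct}
 \Csum\geq\sum_{i=1}^nS_{ii}
\end{equation}
for every placement. By the strong law of large numbers, $\liminf\Csum/n\geq E$ almost surely. This is half of Theorem \ref{thm:slln}, and all of it when $E=\infty$.

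Inequality \eqref{eq:corner} with $\theta=1$ gives the reverse of \eqref{eq:direct}. So Theorem \ref{thm:main} will follow once \eqref{eq:corner} is proved.

\section{Proof: converse part}

Since \eqref{eq:corner} is a closed condition, we may fix an achievable $\vec r$. It may depend on the positions in any way, as none of our constants or probability-one events will depend on $\vec r$.

We begin with information-theoretic inequalities, valid for every placement. We then show that a large regular network contains enough suitably placed users to apply them.

\subsection{Bottlenecks}

\begin{lemma}\label{lem:profile}
There are concave $1$-Lipschitz functions $f_1,\dots,f_n$ on $[0,\infty)$, with $f_i(0)=0$ and $f_i(g_{ii})=r_i$, which have the following property. Let $f_i'$ denote the left derivative, with the convention $f_i'(0)=1$. Take a user $l$, a non-empty set $\mathcal A$ of other users, and $\beta\in(0,1]$. For $i\in\mathcal A$ take $s_i\geq0$ and $\lambda_i>0$ with $\sum_{\mathcal A}\lambda_i=1$. Put
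\[
 q_i=\frac{g_{il}}{\beta\lambda_i}\quad(i\in\mathcal A),\qquad \lambda_l=1,\qquad s_l=(1-\beta)g_{ll},\qquad q_l=\beta g_{ll}.
\]
Then, with both sums over $\mathcal A\cup\{l\}$,
\begin{equation}\label{eq:nonlinear}
 \sum_i\lambda_i\big(f_i(s_i+q_i)-f_i(s_i)\big)\leq\log\Big(1+\sum_i\lambda_iq_if_i'(s_i)\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take codes with block length $T\to\infty$, rates tending to $\vec r$, and vanishing error probability. All information quantities below are conditional on the whole phase sequence, given which the codewords are independent. The letter $Z$ denotes independent standard complex Gaussian vectors. Put
\[
 f_{i,T}(s)=\tfrac1TI(X_i;\sqrt sX_i+Z).
\]
By the I-MMSE identity \cite{gsv}, $Tf_{i,T}'(s)$ is the minimum mean square error in estimating $X_i$ from $\sqrt sX_i+Z$. This error is non-increasing in $s$ and at most $T$, so $f_{i,T}$ is concave and $1$-Lipschitz. The mutual information is at most the entropy of the message, and removing interference can only help a receiver. Fano's inequality therefore gives $f_{i,T}(g_{ii})\to r_i$.

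Rotating the symbols of $X_i$ by known phases does not change $f_{i,T}$, so we absorb the phases $\Theta_{il}$ into $X_i$. With $i$ ranging over $\mathcal A\cup\{l\}$, define
\[
 V_i=\sqrt{s_i}X_i+Z_i,\qquad V=(V_i)_i,\qquad Y'=\sum_i\sqrt{\lambda_iq_i}\,X_i+Z'.
\]
Then $\sqrt{1-\beta}\,V_l+\sqrt\beta\,Y'$ equals $\sum_i\sqrt{g_{il}}X_i$ plus standard noise. This is what receiver $l$ sees when all interferers outside $\mathcal A$ are removed. By Fano's inequality and data processing,
\begin{equation}\label{eq:fano}
 Tf_{l,T}(g_{ll})-o(T)\leq I(X_l;V,Y')=Tf_{l,T}(s_l)+h(Y'\mid V)-h(Y'\mid V,X_l).
\end{equation}

The codewords remain independent given $V$, so their estimation errors are uncorrelated. The Gaussian maximum entropy bound, applied to $Y'-\EE(Y'\mid V)$, gives
\[
 h(Y'\mid V)-h(Z')\leq T\log\Big(1+\sum_i\lambda_iq_if_{i,T}'(s_i)\Big).
\]
The entropy power inequality in Lieb's form \cite{dct} states that $h(\sum\sqrt{\lambda_i}U_i)\geq\sum\lambda_ih(U_i)$ for independent vectors $U_i$ and weights summing to $1$. We write $Z'=\sum_{\mathcal A}\sqrt{\lambda_i}Z_i'$ and apply it conditionally on $V$, obtaining
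\[
 h(Y'\mid V,X_l)-h(Z')\geq\sum_{i\in\mathcal A}\lambda_iI(X_i;\sqrt{q_i}X_i+Z_i'\mid V_i)
 =T\sum_{i\in\mathcal A}\lambda_i\big(f_{i,T}(s_i+q_i)-f_{i,T}(s_i)\big).
\]
The equality holds because observations at ratios $s_i$ and $q_i$ with independent noises are together equivalent to one observation at ratio $s_i+q_i$. Substituting in \eqref{eq:fano} gives \eqref{eq:nonlinear} for the $f_{i,T}$, up to $o(1)$.

Finally, pass to a subsequence along which each $f_{i,T}$ converges locally uniformly, and call the limit $f_i$. Concavity gives $\limsup f_{i,T}'(s)\leq f_i'(s)$ for $s>0$, and this also holds at $s=0$ by our convention. So \eqref{eq:nonlinear} holds in the limit.
\end{IEEEproof}

From here until Section IV-D all gains are positive. For the alignment scheme, $f_i(s)=\frac12\log(1+2s)$ on $[0,g_{ii}]$. We measure the departure from this curve by
\[
 F_i(x)=f_i\big(\tfrac12(e^x-1)\big)-\tfrac x2,\qquad x\geq0.
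\]
This function is locally Lipschitz, with $F_i(L_i)=\delta_i$. We define $F_i'$ from $f_i'$ by the chain rule, so that $F_i(0)=F_i'(0)=0$. Write $\kappa(\ell)=1-e^{-\ell}$, and put
\begin{gather*}
 \Delta_i(x,y)=F_i(y)-F_i(x)-\kappa(y-x)F_i'(x),\qquad D_l(\ell)=\Delta_l(L_l-\ell,L_l),\\
 \lambda_{il}(y,\ell)=\frac{2g_{il}\,\kappa(L_l)\,e^{-y}}{\kappa(\ell)^2}.
\end{gather*}
We will often use the special cases
\begin{equation}\label{eq:special}
 \Delta_i(0,y)=F_i(y),\qquad D_l(L_l)=\delta_l,\qquad \lambda_{il}(x+L_l,L_l)=e^{-x}g_{il}/g_{ll}.
\end{equation}

\begin{lemma}\label{lem:bottle}
Let $0<\ell\leq L_l$, let $\mathcal A$ be a set of users other than $l$, and let $y_i\geq\ell$ for $i\in\mathcal A$. If the weights $\lambda_i=\lambda_{il}(y_i,\ell)$ sum to $1$, then
\[
 D_l(\ell)+\sum_{i\in\mathcal A}\lambda_i\Delta_i(y_i-\ell,y_i)\leq0.
\]
\end{lemma}

When $g_{ii}=g_{il}=g_{ll}$, the choice $\mathcal A=\{i\}$ and $y_i=\ell=L_l$ gives $\delta_l+\delta_i\leq0$. This is Jafar's bound for a bottleneck link.

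\begin{IEEEproof}
Put $y_l=L_l$. Apply Lemma \ref{lem:profile} with $\beta=\kappa(\ell)/\kappa(L_l)$ and $1+2s_i=e^{y_i-\ell}$; for $i=l$ this agrees with the prescribed $s_l$. For every $i\in\mathcal A\cup\{l\}$ we find $2q_i=e^{y_i}\kappa(\ell)$. Hence
\[
 1+2(s_i+q_i)=e^{y_i},\qquad q_if_i'(s_i)=(e^\ell-1)\big(\tfrac12+F_i'(y_i-\ell)\big).
\]
The weights over $\mathcal A\cup\{l\}$ sum to $2$, so \eqref{eq:nonlinear} becomes
\[
 \ell+\sum_i\lambda_i\big(F_i(y_i)-F_i(y_i-\ell)\big)\leq\ell+\log\Big(1+\kappa(\ell)\sum_i\lambda_iF_i'(y_i-\ell)\Big).
\]
Now use $\log(1+z)\leq z$.
\end{IEEEproof}

We will want to apply this bound to a chosen interferer at a chosen $y$, where the weight may be less than $1$.

\begin{definition}
A \emph{partial bottleneck} at receiver $l$ consists of a \emph{length} $\ell\in(0,L_l]$, an interferer $i\neq l$, and a point $y\geq\ell$ with $\lambda:=\lambda_{il}(y,\ell)<1$. Its \emph{value} is $D_l(\ell)+\lambda\Delta_i(y-\ell,y)$, and its \emph{mismatch} is $\mu=(1-\lambda)\kappa(\ell)^2$. The interferer may also be absent, in which case $\lambda=0$.
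\end{definition}

The missing weight can be shared between two more users. Averaging over the ways to share it removes their derivative terms.

\begin{lemma}\label{lem:fill}
Consider a partial bottleneck as above. Suppose there are two users $k$, different from $i$ and $l$, for each of which
\[
 z_k:=\log\big(2g_{kl}\kappa(L_l)/\mu\big)\geq\ell\qquad\text{and}\qquad |F_k|\leq N\text{ on }[0,z_k+2].
\]
Then the value is at most $C\mu N$, for an absolute constant $C$.
\end{lemma}

\begin{IEEEproof}
We have $\lambda_{kl}(z_k+v,\ell)=(1-\lambda)e^{-v}$. So for each $\xi\in[\frac13,\frac23]$ we may apply Lemma \ref{lem:bottle} with the two extra users given weights $(1-\lambda)\xi$ and $(1-\lambda)(1-\xi)$. Average over $\xi$ against a fixed smooth probability density $\phi$, supported in this interval and symmetric about $\frac12$. Put $w(v)=e^{-2v}\phi(e^{-v})$, which is smooth and supported in $(0,2)$. The value is then at most
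\[
 -(1-\lambda)\sum_k\int w(v)\,\Delta_k(z_k+v-\ell,z_k+v)\,dv.
\]
After a shift of variable and an integration by parts, the integral equals
\[
 \int_{-\ell}^2F_k(z_k+v)\big(w(v)-w(v+\ell)+\kappa(\ell)w'(v+\ell)\big)\,dv.
\]
The second factor has $L^1$ norm $O(1)$ for all $\ell$. For $\ell\leq1$ the norm is $O(\ell^2)$, by Taylor's theorem and $\kappa(\ell)=\ell+O(\ell^2)$. So it is always $O(\kappa(\ell)^2)$.
\end{IEEEproof}

We also record an identity. The function $\ell\mapsto(\delta_i-F_i(L_i-\ell))/(e^\ell-1)$ has derivative $-e^{-\ell}D_i(\ell)/\kappa(\ell)^2$ almost everywhere. Hence, for $0<p\leq q\leq L_i$ and $\omega=(e^p-1)/(e^q-1)\in(0,1]$,
\begin{equation}\label{eq:chord}
 F_i(L_i-p)=(1-\omega)\delta_i+\omega F_i(L_i-q)-(e^p-1)\int_p^q\frac{D_i(\ell)}{\kappa(\ell)^2}\,e^{-\ell}\,d\ell.
\end{equation}

\subsection{Three technical lemmas}

Now suppose the network is regular, with any path-loss exponent $\alpha>0$, and put $\nu=d/\alpha$. The letters $c$ and $C$ denote positive constants which depend only on the model and may change from line to line. We write $\asymp$ for equality up to such factors.

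Lemma \ref{lem:count} shows that users can be found wherever we need them. Lemma \ref{lem:chain} turns upper bounds on $\Delta_i$ into two-sided bounds on $F_i$. Lemma \ref{lem:anchor} combines the two to supply the extra users required by Lemma \ref{lem:fill}.

First we note two geometric facts. Since the densities are bounded and $a(\rho)\leq C\rho^{-\alpha}$,
\begin{equation}\label{eq:tail}
 \PP(L_i>x)\leq Ce^{-\nu x}.
\end{equation}
Next, let $u_0=(\log2a(\rho_0))^+$. For $\vec p\in\DD$, $u\geq u_0$ and $0<\epsilon\leq1$, the condition $\log2a(\|\vec x-\vec p\|)\in[u,u+\epsilon]$ describes a shell about $\vec p$. Its outer radius is $\rho\asymp e^{-u/\alpha}$, with $\rho\leq\rho_0$, and its thickness is $\asymp\epsilon\rho$. By the cone property, under both $\PP_T$ and $\PP_R$,
\begin{equation}\label{eq:shell}
 \text{this shell has probability at least }c\,\epsilon\,e^{-\nu u}.
\end{equation}

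A \emph{cell} is a set of transmitter--receiver positions of the form $\{(\vec x,\vec y):\|\vec y-\vec p\|\in I,\ \|\vec x-\vec y\|\in I'\}$, where $\vec p\in\RR^d$ and $I,I'$ are intervals. Its probability means its measure under $\pi=\PP_T\times\PP_R$.

\begin{lemma}\label{lem:count}
Almost surely, for all large $n$, every cell $Q$ with $\pi(Q)\geq(\log n)^2/n$ contains at least $n\pi(Q)/2$ users, and $\max_{i\leq n}L_i\leq1.1\,\nu^{-1}\log n$.
\end{lemma}

\begin{IEEEproof}
Let $\pi_n$ be the empirical measure of the users. The relative deviation inequality of Vapnik and Chervonenkis (see \cite{ast}) states that, for a class of sets with growth function $\Pi$,
\[
 \PP\Big(\sup_Q\frac{\pi(Q)-\pi_n(Q)}{\sqrt{\pi(Q)}}>\epsilon\Big)\leq4\,\Pi(2n)\,e^{-n\epsilon^2/4}.
\]
A cell is specified by two balls and an interval, so cells have finite VC dimension and $\Pi$ grows polynomially. Take $\epsilon=(\log n)/(2\sqrt n)$ and apply the Borel--Cantelli lemma. The second claim also follows from Borel--Cantelli, because $\sum_i\PP(L_i>1.1\,\nu^{-1}\log i)<\infty$ by \eqref{eq:tail}.
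\end{IEEEproof}

For the rest of the proof of Theorem \ref{thm:main}, we take $n$ large and assume that these conclusions hold. They are uniform over cells, so we may choose cells after seeing the positions and rates.

Put $H=u_0+3$. Consider a user $i$ with $L_i\geq5H$, and parameters $x\geq0$, $\ell_0\in[H-1,4H]$ and $0<\epsilon\leq\frac18$. With $v=\log(e^{\ell_0}-1)$, call $l$ an \emph{$(x,\ell_0,\epsilon)$-helper} of $i$ if
\[
 \log2g_{ll}\in[v,v+\epsilon]\qquad\text{and}\qquad\log2g_{il}\in[x+v-2\epsilon,x+v-\epsilon].
\]
The helpers are the users in a cell, and their receivers lie in a shell about $\vec T_i$ of outer radius $\asymp e^{-x/\alpha}$. Two applications of \eqref{eq:shell} show that
\begin{equation}\label{eq:helpercell}
 \text{the cell of helpers has probability at least }c\,\epsilon^2e^{-\nu x}.
\end{equation}
A helper has $L_l\in[\ell_0,\ell_0+\epsilon]$, so $L_l<5H$ and $l\neq i$. By \eqref{eq:special}, $\lambda_{il}(x+L_l,L_l)\in[e^{-3\epsilon},e^{-\epsilon}]$. So each helper gives a partial bottleneck of length $L_l$, with $\lambda\geq\frac12$ and mismatch $\mu\in[\epsilon/8,3\epsilon]$. If its value is at most some $W\geq0$, then
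\begin{equation}\label{eq:helper}
 \Delta_i(x,x+L_l)\leq2(\delta_l^-+W).
\end{equation}

\begin{lemma}\label{lem:chain}
Fix a user, and omit its index. Let $K\geq1$ be an integer, $\eta\geq0$ and $B\in\RR$. Suppose that:
\begin{enumerate}
\item[(i)] for $1\leq k\leq K$ and each $x\geq0$ in $[(k-2)H,(k-1)H+1]$, there is $y\in[kH,kH+1]$ with $\Delta(x,y)\leq\eta$;
\item[(ii)] for each $x\in[(K-1)H,KH+1]$, there is $y\geq x+1$ with $F(y)\geq B$ and $\Delta(x,y)\leq\eta$.
\end{enumerate}
Then $B\leq2(K+1)\eta$, and $|F|\leq C(B^-+K\eta)$ on $[0,KH]$.
\end{lemma}

We will obtain (i) from \eqref{eq:helper} with $\ell_0=kH-x\in[H-1,2H]$.

\begin{IEEEproof}
In both hypotheses $y-x\geq1$, so $\Delta(x,y)\leq\eta$ implies that
\begin{equation}\label{eq:ode}
 \kappa F'(x)\geq F(y)-\eta-F(x)\qquad\text{for some }\kappa\in[\tfrac12,1].
\end{equation}
Let $x_0=0$, and for $1\leq k\leq K$ let $x_k$ minimise $F$ on $[kH,kH+1]$. Put $m_k=F(x_k)$, $m_{K+1}=B$ and $\partial_k=m_k-m_{k-1}$. Taking $x=0$ and $k=1$ in (i) gives $\partial_1\leq\eta$.

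For $2\leq k\leq K+1$, let $G=m_k-\eta-F$ on $[x_{k-2},x_{k-1}]$. By \eqref{eq:ode}, $G'\leq-G$ wherever $G>0$, so $e^xG^+(x)$ is non-increasing. The interval has length at least $H-1\geq2$. Therefore
\[
 G^+(x_{k-1})\leq\tfrac13G^+(x_{k-2})\leq\tfrac13\big(G^+(x_{k-1})+\partial_{k-1}^+\big).
\]
Since $G(x_{k-1})=\partial_k-\eta$, this gives $\partial_k\leq\eta+\frac12\partial_{k-1}^+$. By induction every $\partial_k\leq2\eta$. Summing, we get $B\leq2(K+1)\eta$, and also
\[
 B-2(K+1)\eta\leq m_k\leq2K\eta\qquad(0\leq k\leq K).
\]

Put $B_0=-B^--(2K+3)\eta\leq0$. At every $x\in[0,KH+1]$, \eqref{eq:ode} now gives $\kappa F'(x)\geq B_0-F(x)$. So $e^x(B_0-F(x))^+$ is non-increasing. It vanishes at $0$, and hence $F\geq B_0$ on this interval. It follows that $F'\geq-2(F-B_0)$, so $e^{2x}(F(x)-B_0)$ is non-decreasing. Each $x\in[0,KH]$ has some $x_k$ in $[x,x+H+1]$, and then $F(x)-B_0\leq e^{2(H+1)}(m_k-B_0)$.
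\end{IEEEproof}

\begin{lemma}\label{lem:anchor}
There are positive integers $C_1$ and $s_0\geq5$, depending only on the model, with the following property. Let $u$ and $s$ be integers with $u\geq5H$ and $\max(u,s_0)\leq s\leq(\log n)/(5\nu)$. Then every partial bottleneck of length at most $u$ and mismatch $\mu\geq e^{-s}$ has value at most
\[
 C\mu\,e^{\nu(2u+s)}\big(\Lambda_{u+s+C_1}+s^{-2}\Lambda\big).
\]
\end{lemma}

\begin{IEEEproof}
We choose a set of users of high level, called anchors, to act as the extra users in Lemma \ref{lem:fill}. We then bound the anchors' functions $F_k$ by their deficits, their helpers' deficits, and a small multiple of the same functions. The constants $C$ will not depend on $s_0$, which is taken large at the end.

\emph{Parameters.} Since $\DD$ is bounded, there is a constant $\kappa_0>0$ with $\kappa(L_l)\geq\kappa_0$ for all $l$. Define $\sigma\leq\rho_0$ by $2\kappa_0a(\sigma)=e^u$. There is a constant $C_0\geq0$ with $\log2a(\sigma/10)\leq u+C_0$. Fix an integer $C_1\geq C_0+2H+3$, and put
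\[
 t=u+s+C_1,\qquad \epsilon=s^{-2},\qquad \tau=\sigma e^{-s/(2\alpha)},\qquad\text{so that }\tau^d\asymp e^{-\nu(u+s/2)}.
\]
Let $K$ be the largest integer with $(K+1)H+1\leq t$. Then $KH\geq u+s+C_0+2$ and $K\leq Cs$. The upper bound on $s$ ensures that every cell used below has probability at least $cn^{-0.7}$, so Lemma \ref{lem:count} applies to it.

\emph{Choosing the anchors.} Take a finite $\sigma/50$-net of $\DD$, and let $\vec p$ be one of its points. By the cone property, there are at least $c(\sigma/\tau)^d=ce^{\nu s/2}$ disjoint balls of radius $3\tau$ centred at points of $\DD$ within $\sigma/50$ of $\vec p$. By Markov's inequality, one of these balls, with centre $\vec q$ say, has both of the following properties. The users whose receivers lie in it have total deficit at most $Ce^{-\nu s/2}n\Lambda$, and those among them with level in $[t,t+1)$ have total deficit at most $Ce^{-\nu s/2}n\Lambda_t$.

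The users with level in $[t,t+1)$ and receiver within $\tau$ of $\vec q$ form a cell of probability at least $c\tau^de^{-\nu t}$. Let the anchor for $\vec p$ be a user $k$ of least deficit in this cell. Then
\begin{equation}\label{eq:anchordef}
 \delta_k^-\leq Ce^{\nu(2u+s)}\Lambda_t.
\end{equation}
For large $s_0$ its link has length at most $\tau$. So $\vec T_k$ is within $2\tau$ of $\vec q$, and within $\sigma/25$ of $\vec p$.

For all $x\in[0,t]$ and $\ell_0\in[H-1,4H]$, this anchor has an $(x,\ell_0,\epsilon)$-helper $l$ with
\begin{equation}\label{eq:helperdef}
 \delta_l^-\leq C\epsilon^{-2}e^{\nu(u+s/2)}\Lambda.
\end{equation}
Indeed, if the shell containing the helpers' receivers has outer radius greater than $\tau$, then by \eqref{eq:helpercell} there are at least $cn\epsilon^2\tau^d$ helpers, with total deficit at most $n\Lambda$. Otherwise the shell lies in the chosen ball, and there are at least $cn\epsilon^2e^{-\nu t}$ helpers, with total deficit at most $Ce^{-\nu s/2}n\Lambda$. In both cases a helper of least deficit satisfies \eqref{eq:helperdef}.

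\emph{Using the anchors.} Let $N<\infty$ be the maximum of $|F_k|$ on $[0,KH]$, over all anchors $k$. Given a receiver $l$, take points of $\DD$ on a ray from $\vec R_l$ at distances $\sigma/5$, $2\sigma/5$, $3\sigma/5$ and $4\sigma/5$. Each is within $3\sigma/50$ of an anchor's transmitter. This gives four distinct anchors with $\|\vec T_k-\vec R_l\|\in[\sigma/10,\sigma]$. For any partial bottleneck at $l$, two of them differ from $i$ and $l$. If $\mu\geq e^{-s}$, they have $u\leq z_k\leq u+s+C_0$. By Lemma \ref{lem:fill},
\begin{equation}\label{eq:valueN}
 \text{every partial bottleneck with }\ell\leq u\text{ and }\mu\geq e^{-s}\text{ has value at most }C\mu N.
\end{equation}

\emph{Bounding $N$.} Take $s_0$ large enough that $\epsilon^2/4\geq e^{-s}$, and fix an anchor $k$. By \eqref{eq:helper} and \eqref{eq:valueN}, the helpers in \eqref{eq:helperdef} give
\[
 \Delta_k(x,x+L_l)\leq\eta:=C\epsilon^{-2}e^{\nu(u+s/2)}\Lambda+C\epsilon N.
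\]
This verifies hypothesis (i) of Lemma \ref{lem:chain}.

For hypothesis (ii), let $x\in[(K-1)H,KH+1]$. Then $L_k-x\in[H,3H+2]$, so we may use $\ell_0=L_k-x-2\epsilon$. This gives $\Delta_k(x,y)\leq\eta$ at a point $y=L_k-p$ with $p\in[\epsilon,2\epsilon]$. Put $q=L_k-KH$, which lies in $[H+1,u]$. For $\ell\in[p,q]$ we have $\kappa(\ell)^2\geq\epsilon^2/4$, so \eqref{eq:valueN} with no interferer gives $D_k(\ell)\leq C\kappa(\ell)^2N$. In \eqref{eq:chord}, both $\omega$ and $e^p-1$ are at most $C\epsilon$, and $F_k(L_k-q)\geq-N$. Hence
\[
 F_k(y)\geq B:=-\delta_k^--C\epsilon N.
\]

Apply Lemma \ref{lem:chain} to each anchor, and use \eqref{eq:anchordef}. We obtain
\[
 N\leq Ce^{\nu(2u+s)}\Lambda_t+Cs^5e^{\nu(u+s/2)}\Lambda+CN/s.
\]
For large $s_0$ the last term is at most $N/2$. Since $s^5e^{-\nu s/2}\leq Cs^{-2}$, we conclude that $N\leq Ce^{\nu(2u+s)}(\Lambda_t+s^{-2}\Lambda)$. The lemma follows from \eqref{eq:valueN}.
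\end{IEEEproof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

We must show that $\sum_j\delta_j^+\leq\theta n\Lambda$. We first bound each user's gain by a multiple of $\Lambda$, and then show that for almost all users the multiple is small.

\begin{IEEEproof}
\emph{Step 1: a bound for every user.} We claim that there is a constant $C_2$ with
\begin{equation}\label{eq:every}
 \delta_j\leq C_2\,e^{0.95\nu L_j}\Lambda\qquad\text{for all }j\leq n.
\end{equation}
Write $L=L_j$, and suppose first that $L<10\max(5H,s_0)$. The partial bottleneck at $j$ with length $L$ and no interferer has value $\delta_j$ and mismatch at least $\kappa_0^2$. Lemma \ref{lem:anchor}, with $u=s$ a large constant, gives $\delta_j\leq C\Lambda$.

Otherwise take $u=s=\lceil L/10\rceil$, which is allowed because $L\leq1.1\,\nu^{-1}\log n$. By Lemma \ref{lem:anchor}, every partial bottleneck of length at most $u$ and mismatch at least $\frac1{64}$ has value at most $Ce^{0.3\nu L}\Lambda$. Let $K$ be the least integer with $(K-1)H\geq L-u$. We apply Lemma \ref{lem:chain} to user $j$, with $B=\delta_j$ and $\eta=Ce^{0.9\nu L}\Lambda$.

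In hypothesis (ii) we have $1\leq L-x\leq u$. We take $y=L$, since $\Delta_j(x,L)=D_j(L-x)$ is the value of a partial bottleneck with mismatch at least $\frac14$. In hypothesis (i) we have $x\leq0.9L+H+1$. With $\epsilon=\frac18$, the cell of helpers therefore has probability at least $ce^{-0.9\nu L}\geq cn^{-0.99}$. By Lemma \ref{lem:count} it contains a helper with deficit at most $Ce^{0.9\nu L}\Lambda$, and \eqref{eq:helper} gives (i). Lemma \ref{lem:chain} now yields $\delta_j\leq CLe^{0.9\nu L}\Lambda$, which proves \eqref{eq:every}.

\emph{Step 2: reduction to a count.} If $\Lambda=0$, then \eqref{eq:every} finishes the proof, so let $\Lambda>0$. By \eqref{eq:tail} we can choose $M$ such that
\[
 C_2\EE\big[e^{0.95\nu L_1};\,L_1>M\big]<\theta/3.
\]
By \eqref{eq:every} and the strong law, for large $n$ the users of level above $M$ contribute at most $\theta n\Lambda/3$ to $\sum_j\delta_j^+$. So do the users with $\delta_j\leq\theta\Lambda/3$. The remaining users form the set
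\[
 \mathcal P=\{j:L_j\leq M,\ \delta_j>\theta\Lambda/3\}.
\]
By \eqref{eq:every} again, it is enough to prove that $|\mathcal P|\leq\zeta n$, where $\zeta=\theta/(3C_2e^{\nu M})$. Suppose instead that $|\mathcal P|>\zeta n$. From now on constants may depend on $\theta$.

\emph{Step 3: nearly bottlenecked pairs in $\mathcal P$.} We claim that there is a constant $m_0$ such that, for each fixed integer $m\geq m_0$ and all large $n$, some $i,l\in\mathcal P$ satisfy
\begin{equation}\label{eq:pair}
 L_i-L_l\asymp\gamma,\qquad 1-g_{il}/g_{ll}\asymp\gamma,\qquad\text{where }\gamma=e^{-m}.
\end{equation}
The implied constants do not depend on $m$.

The links of users in $\mathcal P$ have length at least some constant $\rho_*>0$. Divide $\RR^{2d}$ into cubes of side $\rho_*\gamma/(16\sqrt d)$. Finitely many meet $\DD\times\DD$. So by the strong law, for large $n$, the number of users in each cube is at most $Cn$ times its volume. Hence the union $U$ of the cubes containing a user of $\mathcal P$ has volume at least $c\zeta$.

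Write points of $\RR^{2d}$ as $(\vec o+\vec z,\vec o+2\vec z)$, and define linear maps by
\[
 \Phi_v(\vec o+\vec z,\vec o+2\vec z)=(\vec o+e^v\vec z,\vec o+2e^v\vec z).
\]
They form a group, and $\det\Phi_v=e^{dv}$. If $J\gamma\leq1$, the sets $\Phi_{k\gamma}U$ for $0\leq k\leq J$ lie in a fixed bounded set, and each has volume at least $c\zeta$. For a large constant $J$, two of them must meet. Take $m_0\geq\log J$. Then there are $v\in[\gamma,J\gamma]$ and a point of $U$ whose image under $\Phi_v$ is also in $U$.

Let $\rho=\|\vec z\|\geq\rho_*/2$ be the link length of this point. Its image has link length $e^v\rho$. The distance from the first transmitter to the second receiver is $(2e^v-1)\rho$. These three distances increase in equal steps of $(e^v-1)\rho\in[\rho_*\gamma/2,C\gamma]$. Now replace the point and its image by users $i,l\in\mathcal P$ from the same cubes. Each distance changes by at most $\rho_*\gamma/8$, so
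\[
 \|\vec T_i-\vec R_i\|<\|\vec T_l-\vec R_l\|<\|\vec T_i-\vec R_l\|,
\]
with both gaps $\asymp\gamma$. On $[\rho_*,\diam\DD]$, both $a$ and $-a'$ lie between positive constants, and \eqref{eq:pair} follows.

\emph{Step 4: the contradiction.} This is the only step which uses $\alpha\geq d$, that is, $\nu\leq1$. Fix an integer $u\geq\max(5H,M,s_0)$, and put
\[
 b_k=\Lambda_{2u+k+C_1}+(u+k)^{-2}\Lambda\quad(k\geq0),\qquad\text{so that }\sum_kb_k\leq2\Lambda.
\]
Given a partial bottleneck of length at most $M$ and mismatch $\mu$, let $k=\lceil\log(1/\mu)\rceil$. Since $\mu e^{\nu k}\leq e$, Lemma \ref{lem:anchor} with $s=u+k$ shows that
\begin{equation}\label{eq:bk}
 \text{its value is at most }Cb_k.
\end{equation}
For fixed $m$ we need this only for boundedly many $k$, so the upper limit on $s$ is met for large $n$.

Take $i$ and $l$ as in \eqref{eq:pair}. By \eqref{eq:special}, the partial bottleneck at $l$ with interferer $i$ and $y=\ell=L_l$ has $\lambda=g_{il}/g_{ll}$ and $\mu\asymp e^{-m}$. So \eqref{eq:bk} gives
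\[
 \delta_l+\lambda F_i(L_l)\leq C\sum_{|k-m|\leq C}b_k.
\]
To bound $F_i(L_l)$ from below, use \eqref{eq:chord} with $p=L_i-L_l\asymp e^{-m}$ and $q=L_i$. The first two terms are non-negative, because $\delta_i>0$ and $F_i(0)=0$. In the integral, \eqref{eq:bk} gives $D_i(\ell)\leq Cb_k$ with $k=\lceil-2\log\kappa(\ell)\rceil\leq2m+C$. Those $\ell$ which correspond to a given $k$ have $\kappa(\ell)\geq e^{-k/2}$. As $e^{-\ell}d\ell=d\kappa$, the integral of $e^{-\ell}/\kappa(\ell)^2$ over them is at most $e^{k/2}$. Therefore
\[
 F_i(L_l)\geq-C\sum_{k\leq2m+C}e^{k/2-m}b_k.
\]
Since $l\in\mathcal P$, the last two displays give
\begin{equation}\label{eq:final}
 \frac{\theta\Lambda}3<C\sum_{|k-m|\leq C}b_k+C\sum_{k\leq2m+C}e^{k/2-m}b_k.
\end{equation}

When the right side of \eqref{eq:final} is summed over all $m$, each $b_k$ receives a bounded total coefficient. The sum is thus at most $C_3\Lambda$, for a constant $C_3$. So \eqref{eq:final} can hold for at most $3C_3/\theta$ values of $m$. Fix in advance a finite set of more than $3C_3/\theta$ integers $m\geq m_0$. For all large $n$, the argument above proves \eqref{eq:final} for every one of them, which is a contradiction.

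Hence $|\mathcal P|\leq\zeta n$, and \eqref{eq:corner} holds. Every lower bound imposed on $n$ depended only on the model, $\theta$ and the node positions, so the conclusion holds for all $\vec r$ simultaneously.
\end{IEEEproof}

\subsection{Completing the proof of Theorem \ref{thm:slln}}

We return to a general IID network. Here the two-user bottleneck bound is enough.

\begin{IEEEproof}
By Section III we may assume that $E<\infty$, and we need only the upper bound. Lemma \ref{lem:profile} with $\beta=1$, $\mathcal A=\{i\}$ and $s_i=0$ gives
\[
 r_l+f_i(g_{il})\leq\log(1+g_{ll}+g_{il}).
\]
Recall that $f_i$ is $1$-Lipschitz with $f_i(g_{ii})=r_i$. So if $g_{ii}$, $g_{il}$ and $g_{ll}$ lie in an interval of length $\epsilon$, then $\delta_i+\delta_l\leq3\epsilon$.

Fix $\epsilon>0$ and an integer $k\geq0$. Let $\Omega$ be the set of pairs $(\vec x,\vec y)$ with $a(\|\vec x-\vec y\|)\in[k\epsilon,(k+1)\epsilon)$, and let $\mathcal P_k$ be the set of users in $\Omega$ with $\delta_j>2\epsilon$. We have just seen that $(\vec T_i,\vec R_l)\notin\Omega$ for all distinct $i,l\in\mathcal P_k$.

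Fix $\zeta>0$, and again write $\pi=\PP_T\times\PP_R$. Apply the martingale convergence theorem to the indicator of $\Omega$, along refining finite product partitions which generate the Borel sets. This gives finitely many disjoint product sets $Q$ with $\pi(\Omega\mid Q)>1-\zeta^2$, which cover $\Omega$ apart from a set of measure at most $\zeta$.

Given that two distinct users $i,l$ lie in a product set $Q$, the pair $(\vec T_i,\vec R_l)$ has law $\pi(\cdot\mid Q)$. By the strong law for $U$-statistics, almost surely at most $\zeta^2\pi(Q)^2n^2+o(n^2)$ ordered pairs of distinct users in $Q$ have $(\vec T_i,\vec R_l)\notin\Omega$. So $Q$ contains at most $\zeta\pi(Q)n+o(n)$ members of $\mathcal P_k$. Adding over $Q$, and counting the uncovered users, gives $|\mathcal P_k|\leq2\zeta n+o(n)$. Since $\zeta$ was arbitrary, almost surely $|\mathcal P_k|=o(n)$, uniformly in $\vec r$.

The single-user bound $r_j\leq\log(1+g_{jj})$ implies that $\delta_j\leq S_{jj}$. Therefore, for every integer $k_0$, almost surely
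\[
 \limsup_{n\to\infty}\ \sup_{\vec r}\frac1n\sum_j\delta_j^+\leq2\epsilon+\EE\big[S_{11};\,g_{11}\geq k_0\epsilon\big].
\]
Let $k_0\to\infty$, and then $\epsilon\to0$ along a sequence. Together with $\frac1n\sum_jS_{jj}\to E$, this gives $\limsup\Csum/n\leq E$.
\end{IEEEproof}

\section{Conclusion}

We have shown that in a regular IID network with path-loss exponent $\alpha\geq d$, ergodic interference alignment almost surely achieves the sum-capacity exactly once there are enough users. In every IID network it does so to first order.

Exactness does not follow from the hypotheses of Theorem \ref{thm:ajp} alone. On the line, let $\PP_T$ and $\PP_R$ give mass $2^{-k}$ to the points $3k$ and $3k+1$ respectively, for $k\geq1$, and let $a$ be the indicator function of $[0,1]$. Almost surely each pair $(3k,3k+1)$ is eventually occupied by a user. Suppose user $n$ is the first to occupy one of them, and silence all users with zero $\SNR$. Then user $n$ is isolated, and achieves $\log2>\frac12\log3$ while the others use alignment. So \eqref{eq:exact} fails for infinitely many $n$.

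On the other hand, the singularity of the power law at zero is not essential. For fixed $\theta\leq1$, Theorem \ref{thm:main} remains true when $a$ is replaced by $\min(a,G)$ for a sufficiently large constant $G$. Indeed, the cap preserves \eqref{eq:tail}, and Lemma \ref{lem:anchor} uses the form of $a$ only where $\log2a\leq u+s+C$. For a user of high level $L\leq\log(1+2G)$, Step 1 takes $u+s\leq L/5+2$ and uses helpers with $\log2g_{jl}\leq KH\leq L-2$. The rest of the proof involves a bounded range of gains, independent of $G$. All these gains lie below the cap when $G$ is large.

For $\alpha<d$ we do not know whether \eqref{eq:exact} holds. Step 1 still applies, and summing \eqref{eq:every} proves \eqref{eq:corner} for some finite $\theta$. So in this case the alignment point is at least Pareto optimal, almost surely for all large $n$.

Finally, the proof does not give a useful estimate of how many users are needed before \eqref{eq:exact} holds. It would be interesting to know whether it already holds in networks of practical size.

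\end{document}
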